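# Optimal Randomized Competitive Ratios for Convex Congestion Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online allocation of unweighted tasks to resources with convex costs. Fischer, Paccagnan and Vinci found the optimal deterministic competitive ratio $\mathsf{CR}(c)$ for strictly convex costs $c$, and showed that load balancing is as hard as the general problem. We determine how far their bound can be improved by randomizing against an oblivious adversary.

First, for every convex cost, we give the exact randomized ratio of general instances and the exact randomized ratio of load balancing and matroid instances. These two ratios can be polynomially far apart. Second, for polynomial latencies of degree at most $d\ge1$ with non-negative coefficients, we prove that the randomized ratio is exactly $(d+1)^{d+1}$ and that the deterministic ratio is strictly larger. For linear latencies it exceeds $4.02$. Third, we find the largest possible gain. If the randomized ratio of a convex cost $c$ is $R$, then $\mathsf{CR}(c)\le R^{\gamma+o(1)}$ as $R\to\infty$, where $\gamma=2-\ln2\approx1.3069$ for load balancing and $\gamma\approx1.0719$ is an explicit constant for general instances. We construct costs that attain both exponents.

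**Keywords and phrases** Online Algorithms, Randomization, Competitive Ratio, Congestion Games, Load Balancing

## 1 Introduction

In an online congestion problem, each arriving task must be given one of several admissible sets of resources, and each resource is charged according to the number of tasks that use it. Routing is one example. Load balancing, where each admissible set is a single machine, is another.

Deterministic algorithms for this problem are well understood. Fischer, Paccagnan and Vinci [11] associate a number $\mathsf{CR}(c)$ with each cost function $c$. They prove that no deterministic algorithm beats it, even in load balancing, and that a greedy algorithm with modified latencies attains it when $c$ is strictly convex. Their adversary offers each task exactly those resources that the algorithm has brought to a given congestion. An adversary who cannot see the algorithm's coins cannot do this, so their result leaves open how much of $\mathsf{CR}(c)$ is due to determinism.

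The answer has a simple description. The number $\mathsf{CR}(c)$ is the value of a control problem. A controller sets the rate of a Poisson process that is stopped at an exponential time, and maximizes the ratio between the expected cost of the final count and the expected cost of the final rate. The controller may watch the count. We show that the optimal randomized ratio is the value of the same problem when the controller *cannot watch*. For load balancing, it is the value when the Poisson noise is *removed altogether*.

### Our contribution and techniques

All results concern unweighted tasks and convex costs, and randomized algorithms face an oblivious adversary.

- **Exact ratios.** We define numbers $\mathsf{RL}(c)\le\mathsf{RG}(c)$. For any class of convex costs, the optimal randomized ratio is $\sup_c\mathsf{RG}(c)$ on general instances, and $\sup_c\mathsf{RL}(c)$ on load balancing and matroid instances (Theorems 1 and 5).
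- **Polynomials.** For latencies of degree at most $d$ with non-negative coefficients, the explicit deterministic lower bound in [11] is $(d+1)^{d+1}$. We show that this bound is not tight for any integer $d\ge1$, and that it is exactly the randomized ratio (Theorems 6 and 7).
- **The largest gain.** We construct strictly convex costs with $\mathsf{CR}=\Omega(\mathsf{RL}^{2-\ln2})$, and others with $\mathsf{CR}=\Omega(\mathsf{RG}^{1.0718\ldots})$, where the ratios tend to infinity. Neither exponent can be increased (Theorems 8 and 9).

**Techniques.** Our general lower bound places the resources in a product space and uses a fresh coordinate in each round. No algorithm can then make the congestion of a typical resource less dispersed than a Poisson variable. Both upper bounds use a price function obtained from a differential equation. In the matroid case we perturb each value of each modified latency independently, and show that greedy then meets the fractional guarantee with no rounding loss. The exponent for general instances comes from a $3\times3$ matrix game.

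### 1.1 Related work

**Online load balancing.** For unweighted tasks and identical linear latencies, Caragiannis et al. [6] place the ratio of greedy between $4$ and about $4.055$. For modified greedy, [11, Table 1] reports a computed upper bound of about $4.03$. Theorem 7 raises the lower bound above $4.02$ for all deterministic algorithms. For *weighted* tasks with power costs, deterministic bounds are given in [5, 14]. For the weighted sum of squares, Caragiannis [5] obtains ratio $5$ by independently rounding a fractional solution, a scheme that our Algorithm 2 follows. Borst and Kashaev [4] improve this to about $4.98$ and prove a lower bound of $4$.

**Online matching and fractional allocation.** Our load balancing lower bound uses the standard nested instances of [13, 2]. Banerjee, Deo-Campo Vuong and Kleinberg [3] show that, for divisible tasks and symmetric objectives, water-filling is minimax optimal and nested instances are its worst case. They also discuss related majorization results for indivisible tasks. What we add in this setting is an integral algorithm that matches the fractional bound for arbitrary, non-identical convex costs. Its analysis builds on the price-based analysis of Ranking [13, 1, 8, 9]; randomized prices for small inventories also appear in [15]. Differential equations for prices are used for maximization problems in [7, 12, 18].

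**Offline congestion problems.** Poisson expectations of the cost govern offline approximability [16, 17], where the obstacle is computational. Our product instance is an online relative of Feige's partition systems [10], and it needs no complexity assumption.

### Organization of the manuscript

Section 2 fixes the model. Sections 3 and 4 prove the lower and upper bounds. Section 5 treats polynomials, Section 6 the largest gain from randomization, and Section 7 an interpretation in terms of taxes. Two proofs are given in the appendix.

## 2 Problem formulation

We write $\mathbb N=\{1,2,\dots\}$, $\mathbb N_0=\mathbb N\cup\{0\}$, $[n]=\{1,\dots,n\}$ and $[n]_0=[n]\cup\{0\}$. A *cost function* is a map $c:\mathbb N_0\to\mathbb R_{\ge0}$ with $c(0)=0<c(1)$. Throughout, **all cost functions are convex**, meaning that $c(j+1)-c(j)$ is non-decreasing. The associated latency is $c(j)/j$.

An instance over a class $\mathcal C$ has a finite resource set $\mathcal R$, costs $c_r\in\mathcal C$, and tasks $t\in[T]$. On arrival, task $t$ reveals a family $\mathcal A_t$ of non-empty subsets of $\mathcal R$, and the algorithm irrevocably selects an action $a_t\in\mathcal A_t$. The total cost is $\sum_r c_r(y_r)$, where the congestion $y_r$ counts the selected actions that contain $r$. In a *matroid instance*, each $\mathcal A_t$ is the family of bases of a matroid on $\mathcal R$. *Load balancing* is the case of rank one. A randomized algorithm is $\lambda$-competitive if, on every fixed instance, its expected cost is at most $\lambda$ times the offline optimum.

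**The deterministic ratio.** For a sequence $(x_0,\dots,x_y)$ of positive integers, let $P_i=\prod_{h<i}\frac{x_h}{x_h+1}$ and
$$
\begin{aligned}
N&=\sum_{i=0}^y c(i)(P_i-P_{i+1})+c(y+1)P_{y+1}=\sum_{i=0}^y\big(c(i+1)-c(i)\big)P_{i+1},\\
D&=\sum_{i=0}^y c(x_i)(P_i-P_{i+1})=\sum_{i=0}^y\frac{c(x_i)}{x_i}P_{i+1}.
\end{aligned}\tag{1}
$$
Then $\mathsf{CR}(c)$ is the supremum of $N/D$ over all sequences. This is [11, Eq. (1)] with numerator and denominator multiplied by $P_1$. By [11, Theorem 1], no deterministic algorithm has ratio below $\mathsf{CR}(c)$ on load balancing instances in which all costs equal $c$. By [11, Theorem 7], a deterministic algorithm attains this ratio on general instances when $c$ is strictly convex.

**Two extensions of a cost.** Let $\bar c$ be the piecewise linear interpolation of $c$, and let $\tilde c(z)=\mathbb E\,c(\mathrm{Poi}(z))$. Jensen's inequality gives $\bar c\le\tilde c$. When $\tilde c$ is finite everywhere, it is non-decreasing and convex, since its derivatives are Poisson expectations of the differences of $c$.

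We also use an elementary fact. If $\varphi$ is convex on $\mathbb N_0$ and $\nu$ is an $\mathbb N_0$-valued random variable with mean $q\le1$, then
$$\mathbb E\,\varphi(y+\nu)\ \ge\ \varphi(y)+q\big(\varphi(y+1)-\varphi(y)\big)=\mathbb E\,\varphi(y+\mathrm{Ber}(q)).\tag{2}$$

## 3 Lower Bounds on the Randomized Competitive Ratio

A *profile* is a right-continuous step function $x:[0,\infty)\to\mathbb N_0$ with finitely many steps and bounded support, not identically zero. Write $z(s)=\int_0^s x$, and let $\tau$ be exponential with mean $1$. Note that $\mathbb E\,z(\tau)=\mathbb E\,x(\tau)$. Define
$$\mathsf{RL}(c)=\sup_x\frac{\mathbb E\,\bar c(z(\tau))}{\mathbb E\,c(x(\tau))},\qquad \mathsf{RG}(c)=\sup_x\frac{\mathbb E\,\tilde c(z(\tau))}{\mathbb E\,c(x(\tau))}.\tag{3}$$
We have $1\le\mathsf{RL}(c)\le\mathsf{RG}(c)\le\infty$, where the first inequality follows by taking a profile with values in $\{0,1\}$.

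▶ **Theorem 1.** *Let all resources have the same convex cost $c$. No randomized online algorithm has competitive ratio below $\mathsf{RL}(c)$ on load balancing instances, or below $\mathsf{RG}(c)$ on general instances.*

**Proof.** Fix a profile $x$. In each case we construct a random instance and a benchmark allocation whose cost is not random. By averaging, it suffices to bound the expected cost of every deterministic algorithm.

*Load balancing.* Let $\omega_1,\dots,\omega_n$ be a uniformly random ordering of $n$ resources, and put $s_i=\sum_{h=1}^i\frac1{n-h+1}$. In round $i\in[n]$, there arrive $x(s_{i-1})$ tasks, each of which may use any resource in $\{\omega_i,\dots,\omega_n\}$. The benchmark assigns all of them to $\omega_i$.

The algorithm's decisions in round $h$ depend only on $\omega_1,\dots,\omega_{h-1}$. Given these, each $\omega_i$ with $i\ge h$ is uniform among the remaining resources. So the expected final congestion of $\omega_i$ is
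$$\mu_i=\sum_{h\le i}x(s_{h-1})(s_h-s_{h-1}),$$
and its expected cost is at least $\bar c(\mu_i)$.

Let $i=\lceil n(1-e^{-\tau})\rceil$, which is uniform on $[n]$. As $n\to\infty$, almost surely $x(s_{i-1})\to x(\tau)$ and $\mu_i\to z(\tau)$. By bounded convergence, the benchmark's cost per resource tends to $\mathbb E\,c(x(\tau))$. By Fatou's lemma, the algorithm's expected cost per resource has lower limit at least $\mathbb E\,\bar c(z(\tau))$.

*General instances.* Let $x$ vanish on $[S,\infty)$. Take $n\ge\max\{2,\max x\}$, and put $K=\lceil Sn\rceil$ and $x_i=x((i-1)/n)$. The resource set is $[n]^K$. Draw $\omega\in[n]^K$ uniformly, and define
$$U_i=\{r: r_h\ne\omega_h\text{ for all }h<i\},\qquad B_{i,j}=\{r\in U_i:r_i=j\}.$$
In round $i\in[K]$, there arrive $x_i$ tasks with actions $B_{i,1},\dots,B_{i,n}$. The benchmark gives all of them $B_{i,\omega_i}$. These sets are disjoint, so its cost per resource is
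$$\sum_{i=1}^K\frac1n\Big(1-\frac1n\Big)^{i-1}c(x_i)\ \longrightarrow\ \mathbb E\,c(x(\tau)).$$

Let $\xi_i\sim\mathrm{Ber}(x_i/n)$ be independent. Define convex functions on $\mathbb N_0$ by $\Phi_{K+1}=c$ and
$$\Phi_i(y)=\mathbb E\Big[\tfrac1n\,c(y+\xi_i)+\big(1-\tfrac1n\big)\Phi_{i+1}(y+\xi_i)\Big].$$
Choose a resource $r$ uniformly and independently of $\omega$, and condition on the first $i-1$ coordinates of $r$ and $\omega$. These determine whether $r\in U_i$, and they determine the congestion $y$ of $r$ before round $i$. We claim that if $r\in U_i$, then the conditional expected final cost of $r$ is at least $\Phi_i(y)$.

The claim is clear for $i=K+1$, and we proceed by backward induction. The conditioning also determines the number $\nu_j$ of tasks of round $i$ that the algorithm assigns to $B_{i,j}$. Resource $r$ receives $\nu_{r_i}$ tasks, an $\mathbb N_0$-valued variable with mean $x_i/n$. Independently of $r_i$, we have $\omega_i=r_i$ with probability $1/n$, and then $r$ is never offered again. Otherwise $r\in U_{i+1}$. The induction hypothesis and (2) now give the claim.

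The algorithm's expected cost per resource is therefore at least $\Phi_1(0)=\mathbb E\,c(\sum_{i\le\kappa}\xi_i)$, where $\kappa$ is an independent geometric variable on $\mathbb N$ with parameter $1/n$. Realize $\kappa$ as $\lceil-\tau/\ln(1-1/n)\rceil$. For fixed $\tau$, the sum converges in distribution to $\mathrm{Poi}(z(\tau))$. Fatou's lemma gives $\liminf_n\Phi_1(0)\ge\mathbb E\,\tilde c(z(\tau))$. ◀

## 4 Optimal Competitive Ratios via Randomized Greedy Algorithms

Let $f\in\{\bar c,\tilde c\}$ be finite, with right derivative $f'$. An *$(f,\lambda)$-price function* is a continuous non-decreasing function $g\ge f'$ on $[0,\infty)$ whose integral $G(z)=\int_0^z g$ satisfies
$$\lambda\,c(x)\ \ge\ f(z)-G(z)+x\,g(z)\qquad\text{for all }x\in\mathbb N_0,\ z\ge0.\tag{4}$$
This is a continuous version of the linear program in [11]. We first show that price functions yield $\lambda$-competitive algorithms. We then show that they exist when $\lambda$ equals the lower bound.

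> **Algorithm 1: Greedy with perturbed latencies (matroid instances).**
> For each resource $r$ and each $j\in\mathbb N_0$, let $u_{r,j}$ be independent and uniform in $[0,1)$, drawn when first needed. Set $\hat\ell_r(j+1)=g_r(j+u_{r,j})$.
> Give each task a base minimizing $\sum_{r\in a_t}\hat\ell_r(y_r+1)$, where $y_r$ is the current congestion. Find it by the matroid greedy rule, breaking ties by a fixed order of the resources.

▶ **Lemma 2.** *If each $g_r$ is a $(\bar c_r,\lambda)$-price function, then Algorithm 1 is $\lambda$-competitive on matroid instances.*

**Proof.** Give resource $r$ the *slots* $(r,j)$ for $j\in[T]_0$, with prices $g_r(j+u_{r,j})$. Order all slots by price, then by resource, then by $j$. Treat the slots of $r$ as parallel copies of $r$ in every matroid. Task $t$ then takes exactly those free slots that are not spanned, in its matroid, by earlier free slots. The slots of each resource are taken in the order of $j$, and $(r,T)$ is never taken.

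Let $\Pi_r$ be the total price of the slots taken on $r$, and let $Y_r$ be their number. Let $m_t(r)$ be the least $\pi\ge0$ such that, when $t$ arrives, $r$ is spanned by the free slots of price at most $\pi$. Put
$$Z_r=\min\{z\ge0: g_r(z)\ge\max_t m_t(r)\}\le T+1.$$

Fix an optimal allocation $(a_t^*)$ with congestions $x_r$. For every $\pi\ge0$, the number of slots of price at most $\pi$ taken by $t$ equals the rank of the free slots of price at most $\pi$. This rank is at least $|\{r\in a_t^*:m_t(r)\le\pi\}|$. Since all bases have the same size, $t$ pays at most $\sum_{r\in a_t^*}m_t(r)$. Summing over $t$ and using (4),
$$\sum_r\Pi_r\le\sum_r x_r\,g_r(Z_r)\le\lambda\sum_r c_r(x_r)+\sum_r(G_r-\bar c_r)(Z_r).\tag{5}$$

*Claim.* Fix all offsets, a slot $\sigma=(r,j)$, and $u'\in[0,1)$ with $j+u'<Z_r$. If $u_{r,j}$ is replaced by $u'$, then $\sigma$ is taken in the modified run.

Suppose it is never taken. Then, at every arrival in the modified run, $\sigma$ is spanned by earlier free slots. Let $F_t$ and $F'_t$ be the sets of free slots before task $t$ in the original and modified runs. We show by induction that $F'_t\setminus\{\sigma\}\subseteq F_t$.

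Consider a slot of $F'_t\setminus\{\sigma\}$ that $t$ takes in the original run. It is not spanned by its predecessors in $F_t$, hence not by its predecessors in $F'_t\setminus\{\sigma\}$. If $\sigma$ precedes it in the modified order, adding $\sigma$ does not enlarge this span. So the slot is taken in the modified run as well, which completes the induction.

Consequently, at every arrival in the original run, $r$ is spanned by free slots of price at most $g_r(j+u')$. Thus $Z_r\le j+u'$, a contradiction. The claim follows.

Since $\bar c_r'=c_r(j+1)-c_r(j)$ on $[j,j+1)$, we have
$$\Pi_r-c_r(Y_r)=\sum_j(g_r-\bar c_r')(j+u_{r,j})\,\mathbf 1[(r,j)\text{ is taken}].$$
In the $j$-th term, replace $u_{r,j}$ by an independent uniform $u'$. This preserves the expectation of that term. The claim and $g_r\ge\bar c_r'$ then give
$$\mathbb E[\Pi_r-c_r(Y_r)]\ge\sum_j\mathbb E\int_j^{j+1}(g_r-\bar c_r')(z)\,\mathbf 1[z<Z_r]\,dz=\mathbb E\,(G_r-\bar c_r)(Z_r).$$
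Taking expectations in (5) yields $\mathbb E\sum_r c_r(Y_r)\le\lambda\sum_r c_r(x_r)$. ◀

> **Algorithm 2: Fractional greedy with independent sampling (general instances).**
> Start with $z^0_r=0$. For task $t$, choose a distribution on $\mathcal A_t$ whose marginals $q_r^t=\Pr[r\in a_t]$ minimize $\sum_r G_r(z_r^{t-1}+q^t_r)$, breaking ties deterministically.
> Set $z^t=z^{t-1}+q^t$, and sample $a_t$ from this distribution independently of the past.

▶ **Lemma 3.** *If each $g_r$ is a $(\tilde c_r,\lambda)$-price function, then Algorithm 2 is $\lambda$-competitive on all instances.*

**Proof.** Let $(a_t^*)$ be an optimal allocation with congestions $x_r$. Convexity of $G_r$ and first-order optimality give
$$\sum_r\big(G_r(z_r^t)-G_r(z_r^{t-1})\big)\le\sum_r q_r^t\,g_r(z_r^t)\le\sum_{r\in a_t^*}g_r(z_r^t).$$
Summing over $t$, we get $\sum_r G_r(z_r^T)\le\sum_r x_r\,g_r(z_r^T)$. By (4), $\sum_r\tilde c_r(z_r^T)\le\lambda\sum_r c_r(x_r)$.

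The congestion of $r$ is a sum of independent Bernoulli variables with total mean $z_r^T$. By (2), replacing them one at a time by Poisson variables of the same mean cannot decrease the expected cost. So that expected cost is at most $\tilde c_r(z_r^T)$. ◀

The next proof uses a continuous counterpart of the recursion in [11, Lemma 6].

▶ **Lemma 4.** *Let $f\in\{\bar c,\tilde c\}$ and $\lambda<\infty$. If $\mathbb E f(z(\tau))\le\lambda\,\mathbb E\,c(x(\tau))$ for every profile, then an $(f,\lambda)$-price function exists.*

**Proof.** The hypothesis implies that $f$ is finite. The function
$$h(v)=\inf_{x\in\mathbb N}\frac{\lambda c(x)+v}{x}$$
is finite, non-decreasing and $1$-Lipschitz on $\mathbb R$. Hence the equation $G'=h(G-f)$ with $G(0)=0$ has a $C^1$ solution on $[0,\infty)$. Put $V=G-f$ and $g=G'=h(V)$.

*Step 1: $V\ge0$.* Fix $Z,\varepsilon>0$. By uniform continuity, there is a right-continuous step function $\xi:[0,Z)\to\mathbb N$ with $(\lambda c(\xi)+V)/\xi\le h(V)+\varepsilon$. Put $s(z)=\int_0^z1/\xi$. Almost everywhere,
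$$\big(e^{-s(z)}V(z)\big)'=e^{-s(z)}\Big(h(V)-f'-\frac V\xi\Big)\ge e^{-s(z)}\Big(\lambda\frac{c(\xi)}{\xi}-f'\Big)-\varepsilon.$$
Define a profile by $x(s(z))=\xi(z)$ for $z<Z$, and $x=0$ afterwards. For this profile,
$$\mathbb E\,c(x(\tau))=\int_0^Z e^{-s(z)}\frac{c(\xi)}\xi\,dz,\qquad \mathbb E f(z(\tau))=\int_0^Z e^{-s(z)}f'\,dz.$$
Integrating and using the hypothesis, we get $e^{-s(Z)}V(Z)\ge-\varepsilon Z$. Since $s(Z)\le Z$, letting $\varepsilon\to0$ gives $V(Z)\ge0$.

*Step 2: $g\ge f'$.* The right derivative of $V$ is $h(V)-f'$. Suppose it equals $-\delta<0$ at some point $z_0$. As $h$ and $f'$ are non-decreasing, it is at most $-\delta$ at every $z\ge z_0$ with $V(z)\le V(z_0)$. So $V$ never rises above $V(z_0)$ after $z_0$, and it decreases forever at rate at least $\delta$. This contradicts Step 1.

By Step 2, $V$ is non-decreasing, and hence so is $g=h(V)$. Inequality (4) is Step 1 when $x=0$, and follows from the definition of $h$ when $x\ge1$. ◀

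Theorem 1 and Lemmas 2–4 give our main result.

▶ **Theorem 5.** *For any class $\mathcal C$ of convex costs, the optimal randomized competitive ratio is $\sup_{c\in\mathcal C}\mathsf{RG}(c)$ on general instances. On load balancing instances, and on matroid instances, it is $\sup_{c\in\mathcal C}\mathsf{RL}(c)$. When finite, these ratios are attained by Algorithms 2 and 1, respectively.*

The theorem makes no claim about running time. For polynomials, the next section gives the price function in closed form.

## 5 Polynomial cost functions

Fix an integer $d\ge1$. Let $\mathcal P_d$ be the class of costs $\sum_{p=1}^{d+1}\alpha_p x^p$ with $\alpha_p\ge0$, so that the latencies have degree at most $d$.

▶ **Theorem 6.** *For every integer $p\ge1$, $\mathsf{RL}(x^p)=\mathsf{RG}(x^p)=p^p$. The optimal randomized ratio over $\mathcal P_d$ is $(d+1)^{d+1}$, both on general and on load balancing instances.*

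**Proof.** The numerators and denominators in (3) are linear in $c$, so it suffices to treat $c(x)=x^p$.

For the lower bound, we use the classical extremal functions of Hardy's inequality. Take $x(s)=\lfloor ne^{s/p}\rfloor$ on $[0,S)$. Since $\bar c(z)\ge z^p$, letting $n\to\infty$ gives
$$\mathsf{RL}(c)\ge\frac{p^p}{S}\int_0^S(1-e^{-s/p})^p\,ds,$$
which tends to $p^p$ as $S\to\infty$.

For the upper bound, put $\mu=(p-1)/2$. By Lemma 3 and Theorem 1, it suffices to show that
$$g(z)=p^2\max\{p/2,\ z+\mu\}^{p-1}$$
is a $(\tilde c,p^p)$-price function.

Recall that $\tilde c(z)=\sum_{k=1}^p S(p,k)z^k$, where $S(p,k)$ counts the partitions of $[p]$ into $k$ blocks. A partition is determined by listing its $p-k$ elements that are not block minima, together with the minimum of the block of each. So $S(p,k)$ is at most the elementary symmetric polynomial of degree $p-k$ in $0,1,\dots,p-1$. By Maclaurin's inequality, this is at most $\binom pk\mu^{p-k}$. Hence
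$$\tilde c(z)\le(z+\mu)^p,\qquad \tilde c\,'(z)\le p(z+\mu)^{p-1}\le g(z).$$
For $z\le1/2$, inequality (4) holds because $G\ge\tilde c$ and $g=p^p\cdot p/2^{p-1}\le p^p$. For $z\ge1/2$, put $w=z+\mu$. Then $G(z)=pw^p$, and (4) follows from the AM–GM inequality $p\,(px)\,w^{p-1}\le(px)^p+(p-1)w^p$. ◀

Deterministic algorithms fall short of this ratio in every degree.

▶ **Theorem 7.** *For every integer $p\ge2$, $\mathsf{CR}(x^p)>p^p$. Moreover, $\mathsf{CR}(x^2)>4.02$. Hence no deterministic algorithm is $(d+1)^{d+1}$-competitive over $\mathcal P_d$, even in load balancing with identical resources.*

**Proof.** The numerical bound is proved in Appendix A. For the first claim, take a real $q>p$ and a large integer $K$. Put $m=pK$ and
$$x_i=\lfloor i/p\rfloor+1\quad(0\le i<m),\qquad x_i=\lceil i/q\rceil\quad(m\le i\le y).$$
Using the first expressions in (1), write $N=N'+N''$ and $D=D'+D''$, where $N'$ and $D'$ collect the terms with $i<m$. We show that $p^{-p}N>D$ for suitable parameters.

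*The prefix.* Block $k\in[K]$ consists of the indices $i=p(k-1)+j$ with $0\le j<p$. On it, $x_i=k$ and $P_i=k^{-p}\big(\frac k{k+1}\big)^j$. Put $\rho_k=\big(\frac k{k+1}\big)^p$. The block contributes $1-\rho_k$ to $D'$. Its contribution to $p^{-p}N'$ is
$$
\begin{aligned}
\frac1{k+1}\sum_{j=0}^{p-1}\Big(\frac{k-1+j/p}{k}\Big)^p\Big(\frac k{k+1}\Big)^j
&\ge\frac1{k+1}\sum_{j=0}^{p-1}\Big(\frac{k-1}k\Big)^{p-j}\Big(\frac k{k+1}\Big)^j\\
&=(k-1)(\rho_k-\rho_{k-1}),
\end{aligned}
$$
by AM–GM and a geometric sum. For $k=1$ the right side is zero, while the left side is a constant $\delta=\delta(p)>0$, because $p\ge2$. The sum over the blocks telescopes:
$$p^{-p}N'-D'\ge\delta+\sum_{k=1}^K\big(k\rho_k-(k-1)\rho_{k-1}-1\big)=\delta-K(1-\rho_K)\ge\delta-p.\tag{6}$$

*The tail.* For $i\ge m$ we have $px_i\le(p/q+1/K)\,i$. Therefore
$$p^{-p}N''-D''\ge\big(1-(p/q+1/K)^p\big)\,p^{-p}N''.$$
Bernoulli's inequality gives $\frac{x_i}{x_i+1}\ge\frac i{i+q}\ge\big(\frac i{i+1}\big)^q$. So $P_{i+1}\ge P_m\big(\frac m{m+1}\big)^q(m/u)^q$ for all $u\in[i,i+1]$. Since
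$$N''=m^pP_m+\sum_{i=m}^yP_{i+1}\int_i^{i+1}pu^{p-1}\,du$$
and $P_m=(K+1)^{-p}$, we obtain
$$\lim_{y\to\infty}p^{-p}N''\ge\rho_K\Big(\frac m{m+1}\Big)^q\frac1{1-p/q}.$$
Letting $y\to\infty$ and then $K\to\infty$, the lower limit of $p^{-p}N''-D''$ is at least $\frac{1-(p/q)^p}{1-p/q}$. This exceeds $p-\delta$ when $q$ is close enough to $p$. Together with (6), this gives $p^{-p}N>D$. ◀

## 6 The largest gain from randomization

For other convex costs, the gain can be polynomial in the ratio itself. Define
$$a=\log_2\frac43=0.415037\ldots,\qquad \epsilon=1-2a-\frac{3-7a}{1-a}=\frac{2(a^2+2a-1)}{1-a}\approx0.00797,$$
$$\theta_{\rm L}=\ln2,\qquad\theta_{\rm G}=3-5a+a\epsilon\approx0.92812.$$

▶ **Theorem 8.** *There are sequences of strictly convex costs such that*

1. *$\mathsf{RL}(c)\to\infty$, and both $\mathsf{CR}(c)$ and $\mathsf{RG}(c)$ are $\Omega\big(\mathsf{RL}(c)^{2-\theta_{\rm L}}\big)$;*
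2. *$\mathsf{RG}(c)\to\infty$ and $\mathsf{CR}(c)=\Omega\big(\mathsf{RG}(c)^{2-\theta_{\rm G}}\big)$.*

The next theorem, proved in Appendix B, shows that both exponents for $\mathsf{CR}$ are optimal.

▶ **Theorem 9.** *Let $c$ be any convex cost, and let $(R,\theta)$ be $(\mathsf{RL}(c),\theta_{\rm L})$ or $(\mathsf{RG}(c),\theta_{\rm G})$. If $R<\infty$, then*
$$\mathsf{CR}(c)\le R^{2-\theta}\exp\big(O(1+(\ln R)^{2/3})\big),$$
*where the implied constant is absolute.*

**Proof of Theorem 8.** In both constructions $\mathsf{CR}(c)\to\infty$, so the randomized ratios diverge by Theorem 9.

For a profile $x$, write $X=x(\tau)$ and $\mathcal D=\mathbb E\,c(X)$. We will cap $x$ at a value $k_0$, and we write
$$u(z)=\Pr\Big[\int_0^\tau\min\{x,k_0\}>z\Big].$$
The part of $z(\tau)$ removed by the cap has mean $\mathbb E(X-k_0)^+$.

*Part 1.* For $m\in\mathbb N$, let $M=e^m$ and
$$c(x)=x^2+M(x-1)^++M^2(x-m)^+.$$
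The first term contributes at most $4\mathcal D$ to $\mathbb E\,\bar c(z(\tau))$, by Theorem 6. The second contributes at most $M\,\mathbb EX\le M\mathcal D$.

For the third term, take $k_0=1$. The capped integral needs time at least $m$ to grow by $m$, so $u(z+m)\le e^{-m}u(z)$. Hence
$$\mathbb E(z(\tau)-m)^+\le\int_m^\infty u+\mathbb E(X-1)^+\le e^{-m}\,\mathbb EX+\mathcal D/M\le2\mathcal D/M.$$
Thus $\mathsf{RL}(c)\le3M+4$.

On the other hand, the sequence of $m+1$ ones in (1) gives $\mathsf{CR}(c)\ge M^22^{-m-1}=\frac12M^{2-\ln2}$. Taking $x=1$ on $[0,S)$ and letting $S\to\infty$ gives $\mathsf{RG}(c)\ge M^2\,\mathbb E(\mathrm{Poi}(\tau)-m)^+=M^22^{-m}$.

*Part 2.* For large $m$, let $M=2^m$, $A_2=(16/9)^m=M^{2a}$, $A_3=(243/128)^m=M^{3-5a}$, and
$$c(x)=x^2+A_2(x-1)^++A_3(x-2)^++M(x-3)^++M^2(x-m)^+.$$

To bound $\mathsf{CR}(c)$, use a sequence of length $m+1$ made of $\lceil2am\rceil$ ones, then $\lceil\frac{3-7a}{1-a}m\rceil$ twos, and then threes. There are $\epsilon m+O(1)$ threes. At the ends of the three runs, $P_i$ is $\Theta(1/A_2)$, $\Theta(1/A_3)$ and $\Theta(M^{-\theta_{\rm G}})$. So $D=O(1)$ and $N=\Omega(M^{2-\theta_{\rm G}})$.

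It remains to show that $\mathsf{RG}(c)=O(M)$. As before, the first four terms of $c$ contribute at most $(4+3M)\mathcal D$ to $\mathbb E\,\tilde c(z(\tau))$. For the last term, take $k_0=3$ and let $Q(z)=\Pr[\mathrm{Poi}(z)\ge m]$, which is the derivative of $\mathbb E(\mathrm{Poi}(z)-m)^+$. Then
$$\mathbb E\big(\mathrm{Poi}(z(\tau))-m\big)^+\le\int_0^\infty Q(z)u(z)\,dz+\mathcal D/M.\tag{7}$$

Where $u(z)>0$, let $\xi(z)\in\{1,2,3\}$ be the rate at which the capped integral passes $z$. Then
$$\mathcal D\ge\int_{\{u>0\}} u\,\frac{c(\xi)}\xi,\qquad u(z)\le u(z')\exp\Big(-\int_{z'}^z\frac1\xi\Big)\quad(z'\le z).\tag{8}$$
Let $b_k=m\ln\frac{2k}{k+1}$ and $\psi(z)=\min_{k\in[3]}(z/k+b_k)$. Put $z_1=1$, $z_2=2b_2$, $z_3=6(b_3-b_2)$ and $z_4=\infty$. The function $\psi$ has slope $1/k$ between $z_k$ and $z_{k+1}$, and $\psi(z_k)=\ln A_k$ for $k=2,3$. We claim that
$$u(z)\le e^{k+1}\,\mathcal D\,e^{-\psi(z)}\qquad\text{for }z_k\le z\le z_{k+1}.$$

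We use induction on $k$, starting from $u(z_1)\le\int_0^1u\le\mathcal D=e\,\mathcal D\,e^{-\psi(z_1)}$. We may assume that $u(z)>0$. There are two cases.

- If $\xi>k$ on a subset of $[z_k,z]$ of measure at least $1$, then $k\le2$. The first part of (8) gives $u(z)\le3\mathcal D/A_{k+1}\le3\mathcal D\,e^{-\psi(z)}$.
- Otherwise, the second part of (8) gives $u(z)\le e\,u(z_k)\,e^{-(z-z_k)/k}$.

The claim follows in both cases.

Finally, $\int_0^\infty Q(z)e^{-z/k}\,dz=k\big(\frac k{k+1}\big)^m$. Markov's inequality applied to $2^{\mathrm{Poi}(1)}$ gives $Q(1)\le e\,2^{-m}$. Hence
$$\int_0^\infty Qu\le e\,2^{-m}\mathcal D+e^4\mathcal D\sum_{k=1}^3e^{-b_k}\,k\Big(\frac k{k+1}\Big)^m=(e+6e^4)\frac{\mathcal D}M.$$
By (7), the last term of $c$ contributes $O(M)\mathcal D$, as required. ◀

## 7 A Game-Theoretic Perspective

Algorithm 1 is the modified greedy algorithm of [11] with randomly drawn latencies, so it has the same decentralized reading. Resource $r$ charges its $y$-th user the tax $\hat\ell_r(y)-c_r(y)/y$. This tax is non-negative, since $g_r\ge\bar c_r'$. Myopic agents who minimize latency plus tax on arrival, and who break ties as in Algorithm 1, then carry out the algorithm. Thus, on matroid instances fixed in advance, taxes drawn locally and independently achieve the best competitive ratio available to any randomized central planner.

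## References

1. G. Aggarwal, G. Goel, C. Karande, A. Mehta. Online vertex-weighted bipartite matching and single-bid budgeted allocations. *SODA*, 2011.
2. Y. Azar, J. Naor, R. Rom. The competitiveness of on-line assignments. *J. Algorithms* 18(2), 1995.
3. S. Banerjee, R. N. Deo-Campo Vuong, R. Kleinberg. Majorization minimax optimality: a new analysis paradigm for online resource allocation. arXiv:2612.04735, 2026.
4. S. Borst, D. Kashaev. Improved online load balancing in the two-norm. *SODA*, 2027. arXiv:2511.03345.
5. I. Caragiannis. Better bounds for online load balancing on unrelated machines. *SODA*, 2008.
6. I. Caragiannis, M. Flammini, C. Kaklamanis, P. Kanellopoulos, L. Moscardelli. Tight bounds for selfish and greedy load balancing. *Algorithmica* 61(3), 2011.
7. N. R. Devanur, K. Jain. Online matching with concave returns. *STOC*, 2012.
8. N. R. Devanur, K. Jain, R. Kleinberg. Randomized primal-dual analysis of RANKING for online bipartite matching. *SODA*, 2013.
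9. A. Eden, M. Feldman, A. Fiat, K. Segal. An economic-based analysis of RANKING for online bipartite matching. arXiv:1804.06637.
10. U. Feige. A threshold of ln n for approximating set cover. *J. ACM* 45(4), 1998.
11. M. Fischer, D. Paccagnan, C. Vinci. Optimal competitive ratio for optimization problems with congestion effects. *APPROX/RANDOM*, LIPIcs 353, Article 9, 2025.
12. Z. Huang, A. Kim. Welfare maximization with production costs: a primal dual approach. *Games Econ. Behav.* 118, 2019.
13. R. M. Karp, U. V. Vazirani, V. V. Vazirani. An optimal algorithm for on-line bipartite matching. *STOC*, 1990.
14. K. Li, Y. Li, V. Nagarajan. Tight analysis for online generalized network design with power functions. arXiv:2611.30912, 2026.
15. W. Ma, D. Simchi-Levi. Algorithms for online matching, assortment, and pricing with tight weight-dependent competitive ratios. arXiv:1905.04770.
16. K. Makarychev, M. Sviridenko. Solving optimization problems with diseconomies of scale via decoupling. *J. ACM* 65(6), 2018.
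17. D. Paccagnan, M. Gairing. In congestion games, taxes achieve optimal approximation. *Oper. Res.* 72(3):966–982.
18. H. Sang, B. Sun, X. Tan. Beyond a single optimal design: a dynamical systems characterization of online allocation with convex costs. arXiv:2609.22651, 2026.

## A Missing Proof from Section 5

We prove that $\mathsf{CR}(x^2)>\lambda:=4.02$. For a sequence $(x_0,\dots,x_{n-1})$, let $S_n=(\lambda D-N)/P_n$, with $S_0=0$. It suffices to reach $S_n<0$. By the second expressions in (1),
$$S_{n+1}=S_n+\lambda x_n+S_n/x_n-2n-1.$$
We begin with the following choices. All rounding is upward.

| $n$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $x_n$ | 1 | 1 | 1 | 2 | 2 | 3 | 3 | 4 |
| $S_{n+1}\le$ | 3.02 | 7.06 | 13.14 | 20.75 | 30.165 | 41.28 | 54.1 | 68.705 |

| $n$ | 8 | 9 | 10 | 11 | 12 | 13 | 14 | 15 |
|---|---|---|---|---|---|---|---|---|
| $x_n$ | 4 | 5 | 5 | 6 | 6 | 6 | 7 | 7 |
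| $S_{n+1}\le$ | 84.962 | 103.055 | 122.766 | 144.347 | 167.525 | 192.566 | 219.216 | 247.673 |

For $n\ge16$, as long as $S_n\ge0$, choose $x_n\in\mathbb N$ with $\lambda x_n(x_n-1)\le S_n\le\lambda x_n(x_n+1)$. Suppose that this continues forever. Since $|\lambda x_n-S_n/x_n|\le\lambda$, we have $(\lambda x_n+S_n/x_n)^2\le4\lambda S_n+\lambda^2$. So $U_n=S_n+\lambda/4>0$ satisfies
$$U_{n+1}\le U_n+2\sqrt{\lambda U_n}-2n-1.$$

Let $w\in(0,1)$ solve $w+1/w=\sqrt\lambda$, and put $B_n=w\big(n+\frac{1+w^2}2\big)$. Direct substitution gives
$$B_{n+1}^2=B_n^2+2\sqrt\lambda\,B_n-2n-1.$$
Since $w^2=1.01-\sqrt{0.0201}>0.868$, we have
$$B_{16}^2>0.868\cdot16.934^2>248.9>248.678\ge U_{16}.$$
Thus $E_n=B_n^2-U_n$ is positive at $n=16$. Whenever $E_n>0$,
$$E_{n+1}\ge E_n+2\sqrt\lambda\big(B_n-\sqrt{U_n}\big)\ge E_n\big(1+\sqrt\lambda/B_n\big).$$
So $E_n=\Omega(n^{\sqrt\lambda/w})$. As $\sqrt\lambda/w=1+w^{-2}>2$, this contradicts $E_n\le B_n^2=O(n^2)$. ◀

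## B Missing Proof from Section 6

We prove Theorem 9. Put $v(0)=0$ and $v(j)=1/\ln(1+1/j)$ for $j\in\mathbb N$. We use the standard bounds $v(j)\le j/\ln2$ and $v(j)\le j+\frac12$. The constant $\theta_{\rm G}$ enters through the following lemma.

▶ **Lemma 10.** *Let $\alpha_{jk}=v(j)/v(k)+(1-j/k)^+$. For every $K\in\mathbb N$ and all $d_0,\dots,d_K\ge0$, some $k\in[K]$ satisfies $\sum_jd_j\alpha_{jk}\le\sum_jd_j/\theta_{\rm G}$.*

**Proof.** By averaging, it suffices to find $q_1,\dots,q_K\ge0$ with $\sum_kq_k\ge\theta_{\rm G}$ and $\sum_k\alpha_{jk}q_k\le1$ for every $j\in[K]_0$. Row $j=0$ asks only that $\sum_kq_k\le1$. For $j,k\in[3]$ we have $v(j)/v(k)=L_k/L_j$, where $(L_1,L_2,L_3)=(1,1-a,a)$.

- For $K=1$, take $q_1=1$.
- For $K=2$, take $q=((1-a)(1-2a),\,2a)$. Then $\sum_k q_kL_k=1-a$, and rows $1$ and $2$ equal $1$. The weights sum to $1-a+2a^2\approx0.9295$.
- For $K=3$, take $q_3=\frac{3(1-2a)}{1-a}$, $q_2=\epsilon$ and $q_1=a-(1-a)q_2-aq_3\approx0.0487$. Then $\sum_k q_kL_k=a$. Rows $1,2,3$ are $a+\frac{q_2}2+\frac{2q_3}3$, $\frac a{1-a}+\frac{q_3}3$ and $1$, and all three equal $1$. The weights sum to $\theta_{\rm G}$.
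- For $K\ge4$, take $q_K=\theta_{\rm G}$ and all other weights zero. Put $u=1/K\le\frac14$. Then $\alpha_{1K}=1+\log_2(1+u)-u<1.072$. For $2\le j\le K$,
$$\alpha_{jK}\le1+(j+\tfrac12)\ln(1+u)-ju\le1+\tfrac52\ln(1+u)-2u<1.058.$$
Both numerical bounds hold because the expressions increase on $[0,\frac14]$. Finally, $1.072\,\theta_{\rm G}<1$. ◀

Fix $(R,\theta)$ as in Theorem 9, and set
$$\lambda=\max\{R,e^{100}\},\qquad W=\theta\ln\lambda\ge64,\qquad\eta=W^{-1/3}\le\tfrac14.$$
In both cases $\lambda\ge\mathsf{RL}(c)$. For an $\mathbb N_0$-valued step function $x$ on $[0,L)$ and $\sigma>0$, apply (3) to $s\mapsto x(s/\sigma)$, keeping only the event $\tau\ge\sigma L$ in the numerator. This gives
$$\bar c\Big(\sigma\int_0^Lx\Big)\le\lambda\sigma\int_0^Le^{\sigma(L-u)}c(x(u))\,du.\tag{9}$$
In particular, $c(nj)\le\lambda e^nc(j)$ for $n,j\in\mathbb N_0$. Applying this twice with $n=\lceil\sqrt\kappa\rceil$ yields
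$$\bar c(\kappa j)\le\lambda^2e^{2\sqrt\kappa+2}c(j)\qquad(\kappa\ge0,\ j\in\mathbb N_0).\tag{10}$$

▶ **Lemma 11.** *Let $x:[0,W)\to\mathbb N_0$ be a step function, and let $H=\int_0^We^{-u}c(x(u))\,du$. Then*
$$\bar c\Big((1+\eta)\int_0^Wv(x)\Big)\le\lambda^2e^{O(W^{2/3})}H.$$

**Proof.** Note that $e^{W/\theta}=\lambda$. If $\theta=\theta_{\rm L}$, apply (9) with $L=W$ and $\sigma=(1+\eta)/\ln2$.

Now let $\theta=\theta_{\rm G}$, so that $\lambda\ge\mathsf{RG}(c)$. Let $K\ge0$ be the largest integer such that $\{x\ge K\}$ has measure at least $1$. Put $E=\{x>K\}$ and $\beta=\int_0^Wv(\min\{x,K\})$. Since $\eta\le\frac14$,
$$(1+\eta)\int_0^Wv(x)\le(1-\eta)\cdot(1+3\eta)\beta+\eta\cdot\frac2\eta\int_Ex.$$
By convexity, it suffices to bound $\bar c$ at each of the two points in this convex combination.

The set $E$ has measure less than $1$. Rearrange $x|_E$ into $[0,1)$ and apply (9) with $\sigma=2/\eta$. This gives
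$$\bar c\Big(\frac2\eta\int_Ex\Big)\le\lambda\sigma e^\sigma\int_Ec(x)\le\lambda\sigma e^\sigma e^WH,$$
which suffices because $e^W\le\lambda$.

For the other point, we may assume $K\ge1$, as otherwise $\beta=0$. Let $d_j$ be the measure of $\{\min\{x,K\}=j\}$. Lemma 10 gives $k\in[K]$ with
$$\frac\beta{v(k)}+b\le\frac W\theta,\qquad\text{where }b=\sum_{j<k}d_j\Big(1-\frac jk\Big).$$
Let $x^*$ take the values $0,1,\dots,k-1$ in this order, for durations $d_0,\dots,d_{k-1}$, and the value $k$ forever after. By truncation and monotone convergence, the bound $\mathsf{RG}(c)\le\lambda$ applies to $x^*$.

For $j\le k$, put $s_j=\sum_{i<j}d_i$. The choice of $K$ gives $s_j+1\le W$. Within $[0,s_j+1)$, we have $x\ge j$ on a set of measure at least $1$. Hence $c(j)e^{-s_j}\le eH$, and
$$\mathbb E\,c(x^*(\tau))\le\sum_{j<k}d_j\,c(j)e^{-s_j}+c(k)e^{-s_k}\le eWH.$$

On the other hand, $\int_0^sx^*\ge k(s-b)$ for all $s$. Conditioning on $\tau>b$ shows that, for $n\in\mathbb N_0$,
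$$\Pr\Big[\mathrm{Poi}\Big(\int_0^\tau x^*\Big)\ge n\Big]\ge e^{-b}\Big(\frac k{k+1}\Big)^n=e^{-b-n/v(k)}.$$
Taking $n=\lceil(1+3\eta)\beta\rceil$, we conclude that
$$\bar c((1+3\eta)\beta)\le c(n)\le\lambda\,eWH\,e^{b+n/v(k)}\le2eW\lambda\,e^{(1+3\eta)W/\theta}H=\lambda^2e^{O(W^{2/3})}H.\qquad◀$$

**Proof of Theorem 9.** Take any sequence $(x_0,\dots,x_y)$, with $N$ and $D$ as in (1). Define $x(s)=x_i$ on $[-\ln P_i,-\ln P_{i+1})$, and $x(s)=0$ elsewhere on $\mathbb R$. The $i$-th interval has length $1/v(x_i)$, and it contains $\tau$ with probability $P_i-P_{i+1}$. Therefore
$$N\le\mathbb E\,\bar c\Big(\int_0^\infty v(x(\tau-t))\,dt\Big),\qquad \mathbb E\,c(x(\tau-t))=e^{-t}D\quad(t\ge0).\tag{11}$$
Split the integral at $t=W$. Use convexity with weights $\frac1{1+\eta}$ and $\frac\eta{1+\eta}$, together with $(1+\eta)v(j)\le2j$. This gives
$$N\le\mathbb E\,\bar c\Big((1+\eta)\int_0^Wv(x(\tau-t))\,dt\Big)+\mathbb E\,\bar c\Big(\frac2\eta\int_W^\infty x(\tau-t)\,dt\Big).$$

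For the first term, apply Lemma 11 to $u\mapsto x(\tau-W+u)$. By (11), $\mathbb EH=We^{-W}D$. So the first term is at most $\lambda^2e^{-W+O(W^{2/3})}D$.

For the second term, apply Jensen's inequality with the density $W/t^2$ on $[W,\infty)$. Then apply (10) with $\kappa=2t^2/(\eta W)=2\eta^2t^2$, followed by (11). The second term is at most
$$\int_W^\infty\frac W{t^2}\,\lambda^2e^{3\eta t+2}\,e^{-t}D\,dt\le\lambda^2e^{-W+3\eta W+2}D.$$

Since $e^{-W}=\lambda^{-\theta}$ and $\eta W=W^{2/3}$, we obtain $N/D\le\lambda^{2-\theta}e^{O((\ln\lambda)^{2/3})}$. The theorem follows because $\lambda\le e^{100}R$. ◀
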